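# Incremental bottleneck capacity expansion, matroids and the golden ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the bottleneck capacity expansion problem, the capacities of the elements of a ground set $E$ are raised within a budget so that $\max_{F\in\mathcal F}\min_{e\in F}c_e$ becomes as large as possible. We ask how much capacity is lost if the budget is not known in advance and expansions cannot be undone. Suppose that adding $x$ units to element $e$ costs $h(\alpha_e x)$, where $\alpha_e\ge0$ and $h$ is a common monotone tariff with values in a totally ordered commutative semigroup. If $\mathcal F$ consists of the bases of a matroid, we construct one expansion plan which is within the golden ratio $\varphi$ of the optimal capacity for all budgets, tariffs and semigroups at once. For additive linear costs, $\varphi$ is best possible on every matroid with more than one basis. On suitable matroids with step tariffs, even random plans cannot improve it. The guarantee characterizes matroids. On every other structure the worst-case ratio for additive linear costs is at least 2, and the ratio for a strictly increasing tariff is finite if and only if there is a constant $C$ with $h(x)\oplus h(x)\preceq h(Cx)$ for all $x$.

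**Keywords:** Capacity expansion, bottleneck problem, incremental optimization, matroid, algebraic optimization.

**Mathematics Subject Classification.** 90C27, 05B35, 68W27.

## 1. Introduction

The money for upgrading a network is rarely granted all at once. It arrives in instalments, and the planner does not know which instalment will be the last. This leads to a conflict. A small budget is best spent on links which are already wide, since they need little work. A large budget is best spent on links which are cheap to widen, however narrow they are today. Money put into the first kind cannot be recovered when the second kind becomes preferable.

Burkard, Klinz and Zhang [3] treat bottleneck capacity expansion for a known budget, in an algebraic model which covers money, time and combinations of both. We ask whether a single growing sequence of expansions can be nearly optimal for every budget, and on which combinatorial structures this is possible. The budget may never be exceeded. A plan is judged by the ratio between the optimal capacity and the capacity it attains.

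Our main result concerns matroids, for example the spanning trees of a graph. Assume that each element has its own price per unit of capacity, and that a common monotone tariff turns the resulting amounts into costs. Then the following rule achieves the ratio $\varphi=(1+\sqrt5)/2$. Start with a basis of maximum total capacity and let the required level grow. When an element of this basis becomes too narrow at level $s$, replace it by the substitute (possibly itself) which would be cheapest to expand to level $\varphi^2s$ at the unit prices, and keep that substitute forever. The rule uses neither the tariff nor the way in which costs are composed.

We also show that the result cannot be extended beyond matroids. For additive costs consisting of a linear part and a common set-up charge $\beta$, the worst-case ratio of a structure is as follows.

| Minimal feasible solutions | $\beta=0$ | $\beta>0$ |
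|---|---|---|
| a single set | $1$ | $1$ |
| the bases of a matroid, at least two | $\varphi$ | $\varphi$ |
| any other family | between $2$ and $\varphi^2$ | $\infty$ |

**Outline of the paper.** Section 2 defines expansion plans and two classes of cost functions, and reviews earlier work. Section 3 develops an exchange algorithm for matroids. It achieves the ratio $\varphi$ for a common tariff and the ratio 2 for the wider class of non-crossing costs. Section 4 shows that both constants are best possible and treats random plans. Section 5 deals with all other structures. Section 6 lists the questions which remain open.

## 2. Incremental bottleneck capacity expansion problems

### 2.1. A model for expansion plans

We use the data of [3]. Let $E$ be a set of $n$ elements with initial capacities $\widehat c_e\ge0$, and let $\mathcal F$ be a nonempty family of nonempty subsets of $E$, the *feasible solutions*. Only inclusion-minimal solutions matter below, so we assume that no member of $\mathcal F$ contains another.

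Costs lie in a totally ordered commutative semigroup $(H,\oplus,\preceq)$ with neutral element $0$, in which $a\preceq a'$ implies $a\oplus b\preceq a'\oplus b$. We speak of *additive* costs if this system is $(\mathbb R,+,\le)$. Bringing $e$ to capacity $t$ costs $f_e(t)$ in total, whether this is done in one stage or in several. The function $f_e:\mathbb R_0^+\to H$ is monotone increasing and equals $0$ for $t\le\widehat c_e$. In particular $f_e(t)\succeq0$, so dropping terms never increases a composition of costs.

An *expansion* is a vector $c\ge\widehat c$. Its capacity and its cost are

$$\operatorname{cap}(c)=\max_{F\in\mathcal F}\min_{e\in F}c_e,\qquad \operatorname{cost}(c)=\bigoplus_{e\in E}f_e(c_e).$$

The cost includes elements which were expanded and later abandoned. The least cost of an expansion with capacity at least $t$ is

$$z(t)=\min_{F\in\mathcal F}\bigoplus_{e\in F}f_e(t),$$

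and the optimal capacity for a known budget $B$ is $t^*(B)=\sup\{t\mid z(t)\preceq B\}$.

A *plan* is a set of expansions which contains $\widehat c$ and in which any two members are comparable componentwise. The planner moves up this chain as far as the money allows. Let $\rho\ge1$. A plan is *$\rho$-competitive* if for every $t>0$ it contains an expansion $c$ with

$$\operatorname{cap}(c)\ge t\qquad\text{and}\qquad\operatorname{cost}(c)\preceq z(\rho t).\tag{1}$$

Such a $c$ is called a *witness* for $t$. Thus any budget which could buy the capacity $\tau$ also pays for the plan up to the capacity $\tau/\rho$.

### 2.2. Two classes of cost functions

Without some relation between the functions $f_e$, no ratio can be guaranteed. Take $\mathcal F=\{\{a\},\{b\}\}$, $\widehat c=0$, and the additive costs $f_a(t)=t$ and $f_b(t)=1+t/(8\rho^2)$ for $t>0$. A witness for $1/(2\rho)$ spends at least $1/(2\rho)$ on $a$ and nothing on $b$. A witness for $2$ must expand $b$ and can spend at most $1/(4\rho)$ on $a$. No plan contains both.

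We therefore consider the following classes, where $x^+=\max\{x,0\}$.

**(C1) Common tariff.** There are *prices* $\alpha_e\ge0$ and a monotone increasing *tariff* $h:\mathbb R_0^+\to H$ with $h(0)=0$ such that

$$f_e(t)=h\big(\alpha_e(t-\widehat c_e)^+\big).$$

We call $\alpha_e(t-\widehat c_e)^+$ the *effort* spent on $e$. For $\beta\ge0$, let $h_\beta$ denote the additive tariff with $h_\beta(x)=\beta+x$ for $x>0$. Then $h_0$ gives the linear costs (F1) of [3], and $\beta>0$ gives their fixed-charge costs (F3) with a common charge, due as soon as an element is expanded. Step tariffs, economies of scale and lexicographically ordered vector costs are covered as well.

**(C2) Non-crossing costs.** Here $f_e(t)=g_e((t-\widehat c_e)^+)$, where the functions $g_e$ are monotone increasing, vanish at $0$, and are pairwise comparable in the pointwise order. This class contains (C1). It also contains the additive *length-proportional* costs $g_e=\ell_e\,g$, where $\ell_e\ge0$ is the length of a link and $g$ is the cost per unit of length.

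For a structure $(E,\mathcal F)$ and a tariff $h$, let $R(\mathcal F,h)$ be the infimum of all $\rho\ge1$ such that every choice of initial capacities and prices admits a $\rho$-competitive plan. We put $\inf\emptyset=\infty$. If $|\mathcal F|=1$, then clearly $R(\mathcal F,h)=1$.

### 2.3. Previous and related results

For a known budget, Zhang, Yang and Lin [9] solved the problem with additive linear costs, in strongly polynomial time for spanning trees. Burkard, Klinz and Zhang [3] introduced the algebraic model and gave strongly polynomial algorithms for much larger classes. The optimal expansions for different budgets need not be comparable, and we are not aware of earlier work on the incremental version.

Two general techniques of incremental optimization are relevant. The first is doubling, which reaches every target exactly but overspends by a constant factor. Its core is the online bidding problem, with optimal deterministic ratio 4; see Chrobak *et al.* [4]. In the presence of set-up charges, a constant factor in cost need not translate into a constant factor in capacity.

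The second technique, and the closest earlier work, is due to Bernstein *et al.* [1]. They maximize set functions under a growing cardinality bound and obtain the ratio $1+\varphi=\varphi^2\approx2.618$ for a broad class of functions. Disser *et al.* [6] proved a lower bound of $2.246$ for that class, and growing knapsack bounds are studied in [5]. The scaling argument of [1] carries over to additive linear costs on any structure, as we record in Section 5.2. On matroids, our algorithm lowers this ratio from $\varphi^2$ to the optimal value $\varphi$ and needs neither linearity nor additivity.

For some incremental problems on matroids a greedy order is exactly optimal; see Engel *et al.* [7] for minimum spanning trees. Here, a loss is unavoidable already for two parallel elements. Our use of Hall's theorem in Lemma 3.2 follows the pattern of Brualdi's bijective basis exchange theorem [2].

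## 3. An exchange approach for expansion problems on matroids

In this section $\mathcal F$ is the family of bases of a matroid of rank $r$ with closure operator $\operatorname{cl}$. For the elementary matroid facts used below, see Oxley [8].

### 3.1. Technical preliminaries

We first study a single irrevocable choice. Let $K\subseteq E$ be nonempty and let $\widehat c_e\le s$ for all $e\in K$. An element $p\in K$ is *$\rho$-safe* for $(K,s)$ if

$$f_p(t)\preceq f_e(\rho t)\qquad\text{for all }e\in K\text{ and all }t>s.\tag{2}$$

**Lemma 3.1.**

(a) *For costs of class (C1), every $p\in K$ which minimizes $\alpha_e(\varphi^2-\widehat c_e/s)$ over $K$ is $\varphi$-safe. For $s=0$, the quotient is read as $0$.*

(b) *For costs of class (C2), every $p\in K$ with pointwise smallest $g_p$ is $2$-safe.*

*Proof.* (a) Fix $e\in K$ and $t>s$. If $s=0$, then $\widehat c_p=\widehat c_e=0$ and $\alpha_p\le\alpha_e$, which gives (2). Otherwise put $\tau=t/s>1$, $u=\widehat c_p/s$ and $v=\widehat c_e/s$, so that $u,v\in[0,1]$. We claim that

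$$\frac{\tau-u}{\varphi^2-u}\le\frac{\varphi\tau-v}{\varphi^2-v}.\tag{3}$$

The left side is monotone in $u$ and the right side is monotone in $v$. It therefore suffices to check $u,v\in\{0,1\}$. Since $\varphi^2-1=\varphi$, this amounts to

$$\max\Big\{\frac{\tau}{\varphi^2},\frac{\tau-1}{\varphi}\Big\}\le\min\Big\{\frac\tau\varphi,\ \tau-\frac1\varphi\Big\}.$$

Three of these four inequalities are obvious. The fourth, $\tau/\varphi^2\le\tau-1/\varphi$, is equivalent to $\tau\ge1$ because $1-1/\varphi^2=1/\varphi$.

Multiplying (3) by $\alpha_p(\varphi^2-u)\le\alpha_e(\varphi^2-v)$ and by $s$ yields $\alpha_p(t-\widehat c_p)\le\alpha_e(\varphi t-\widehat c_e)$. Applying $h$ gives (2).

(b) For $t>s\ge\widehat c_e$ we have $t-\widehat c_p\le t\le2t-\widehat c_e$. Hence $g_p(t-\widehat c_p)\preceq g_e(2t-\widehat c_e)$. □

### 3.2. The exchange algorithm

The following algorithm makes $r$ choices of this kind. It applies whenever $\rho$-safe elements exist.

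1. Use the greedy algorithm to find a basis $F_0=\{e_1,\dots,e_r\}$ of maximum total initial capacity. Number its elements so that the values $s_i=\widehat c_{e_i}$ satisfy $s_1\le\dots\le s_r$.
2. For $i=1,\dots,r$, let $K_i=E\setminus\operatorname{cl}(F_{i-1}-e_i)$. Choose an element $p_i$ which is $\rho$-safe for $(K_i,s_i)$, and put $F_i=F_{i-1}-e_i+p_i$.
3. For $t\ge0$, let $c(t)$ be the expansion which raises every $p_i$ with $s_i<t$ to capacity $t$ and changes nothing else. Output the plan $\{c(t)\mid t\ge0\}$.

The set $K_i$ consists of the elements which complete $F_{i-1}-e_i$ to a basis, and it contains $e_i$. Hence every set $F_i=\{p_1,\dots,p_i,e_{i+1},\dots,e_r\}$ is a basis.

Step 2 requires $\widehat c_e\le s_i$ for all $e\in K_i$. By the greedy choice of $F_0$, every element $e$ lies in the closure of $\{e_j\mid s_j\ge\widehat c_e\}$. If $\widehat c_e>s_i$, this set is contained in $\{e_{i+1},\dots,e_r\}\subseteq F_{i-1}-e_i$, so indeed $e\notin K_i$.

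In particular $\widehat c_{p_i}\le s_i$. The vectors $c(t)$ therefore start at $c(0)=\widehat c$ and grow with $t$, so they form a plan.

The sets $K_i$ may overlap, and several choices might then be compared with the same element of an optimal solution. The next lemma shows that this can be avoided.

**Lemma 3.2.** *The elements of every basis $F$ can be numbered $q_1,\dots,q_r$ so that $q_i\in K_i$ for all $i$.*

*Proof.* Let $i_1<\dots<i_m$. Consider the flats

$$L_j=E\setminus(K_{i_j}\cup\dots\cup K_{i_m})\quad(j=1,\dots,m),\qquad L_{m+1}=E.$$

The element $p_{i_j}$ belongs to $K_{i_j}$. For every $i>i_j$ it belongs to $F_{i-1}-e_i$, and hence not to $K_i$. Thus $p_{i_j}\in L_{j+1}\setminus L_j$.

The chain $L_1\subset\dots\subset L_{m+1}$ is therefore strictly increasing, and $L_1$ has rank at most $r-m$. Consequently at least $m$ elements of $F$ lie in $K_{i_1}\cup\dots\cup K_{i_m}$. Hall's theorem gives the numbering. □

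Now fix $t>0$ and let $k$ be the number of indices with $s_i<t$. Under $c(t)$, the elements $p_1,\dots,p_k$ have capacity $t$, and $e_{k+1},\dots,e_r$ have capacity at least $t$. The basis $F_k$ shows that $\operatorname{cap}(c(t))\ge t$.

Let $F$ be a basis which attains $z(\rho t)$, numbered as in Lemma 3.2. By (2),

$$\operatorname{cost}(c(t))=\bigoplus_{i\le k}f_{p_i}(t)\preceq\bigoplus_{i\le k}f_{q_i}(\rho t)\preceq z(\rho t).$$

So $c(t)$ is a witness for $t$.

Steps 1 and 2 can each be carried out by $r$ scans of $E$, and the pairs $(s_i,p_i)$ describe the whole plan. The rule of Lemma 3.1(a) uses only the initial capacities and the prices. We have proved the following two theorems.

**Theorem 3.3.** *Let $\mathcal F$ be the family of bases of a matroid of rank $r$, and let initial capacities and prices be given. With $O(nr)$ arithmetic operations and independence tests, one can construct a single plan which is $\varphi$-competitive for the costs (C1), simultaneously for every system $(H,\oplus,\preceq)$ and every tariff $h$.*

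**Theorem 3.4.** *For the bases of a matroid and costs of class (C2), there is a $2$-competitive plan. It depends only on the matroid, the initial capacities and the pointwise order of the functions $g_e$.*

Neither plan ever abandons an expanded element. For the spanning trees of a graph $(V,E)$, the set $K_i$ is the cut left by deleting $e_i$ from the current tree, and the plan of Theorem 3.3 is found in $O(|V||E|)$ steps.

## 4. Lower bounds for expansion problems on matroids

### 4.1. Two auxiliary results

Let $Y,Z\subseteq E$ be disjoint, and let $\mathcal F'$ consist of the minimal sets $X\subseteq Y$ for which $Z\cup X$ contains a feasible solution. We call $(Y,\mathcal F')$ a *minor* of $(E,\mathcal F)$. Lower bounds pass from minors to the whole structure.

**Lemma 4.1.** *Consider an instance on a minor $(Y,\mathcal F')$ with optimal cost function $z'$. Extend it to $E$ by giving all new elements initial capacity $0$, the elements of $Z$ the cost function $0$, and every $d\notin Y\cup Z$ a cost function with $f_d(t)\succ z'(\rho t)$ for all $t>0$. If the extended instance has a $\rho$-competitive plan, then so has the instance on the minor.*

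*Proof.* We have $z\preceq z'$. A witness $c$ for $t$ thus costs at most $z'(\rho t)$, which forces $c_d<t$ for all $d\notin Y\cup Z$. A feasible solution of capacity at least $t$ under $c$ therefore lies in $Y\cup Z$. Hence the restriction of $c$ to $Y$ is a witness for $t$ in the minor. The restrictions of all members of the plan form the required plan. □

Suppose that the tariff is strictly increasing and that the minor has a feasible solution $\{w\}$. Then $z'(\rho t)\preceq h(\rho\alpha_wt)$, so the extension can be made within (C1) by taking the price $0$ on $Z$ and prices $\alpha_d>\rho\alpha_w$.

The second lemma says that changing from one solution to a disjoint one means paying for both.

**Lemma 4.2.** *Let $\mathcal F$ consist of two disjoint sets $F$ and $F'$. Put $m(c)=\min_{e\in F}c_e$ and $m'(c)=\min_{e\in F'}c_e$. Suppose that a plan has a member with $m'(c)>m(c)$. Then there is a number $y\ge m(\widehat c)$ such that every member with $\operatorname{cap}(c)>y$ satisfies $m(c)\ge y$ and $m'(c)\ge y$.*

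*Proof.* Let $y$ be the infimum of $m(c)$ over the members with $m'(c)>m(c)$. For these members the claim is clear.

Any other member with $\operatorname{cap}(c)>y$ has $m(c)>y$. So there is a member $c'$ with $m'(c')>m(c')$ and $y\le m(c')<m(c)$. Comparability gives $c'\le c$, and hence $m'(c)\ge m'(c')>y$. □

### 4.2. Optimality of the two ratios

A matroid with at least two bases has bases of the form $Z+a$ and $Z+b$ with $a\ne b$. It thus has the minor $\{\{a\},\{b\}\}$. On this minor we put $\widehat c_a=1$ and $\widehat c_b=0$.

First take the tariff $h_\beta$ and the prices $\alpha_a=\varphi$, $\alpha_b=1$. For $t>1$ we have

$$z(t)=\beta+\min\{\varphi(t-1),\,t\}.$$

Suppose that a plan is $\rho$-competitive with $\rho<\varphi$. For large $t$ we have $\varphi(t-1)>\rho t$, so a witness for $t$ satisfies $c_a<t\le c_b$. By Lemma 4.2 there is a number $y\ge1$ such that the witnesses for all $t>y$ satisfy $c_a,c_b\ge y$. Hence

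$$\varphi(y-1)+\beta+y\le z(\rho t)\le\beta+\varphi(\rho t-1)\qquad\text{for all }t>y.$$

Letting $t$ tend to $y$ gives $\varphi+1\le\varphi\rho$. This means $\rho\ge\varphi$, a contradiction.

Next take length-proportional costs with $\ell_a=3$ and $\ell_b=2$, where $g(x)=1$ for $0<x\le1$ and $g(x)=2$ for $x>1$. Let $\rho<2$. A witness for $2/\rho>1$ costs at most $z(2)=3$, so it has $c_b\le1<c_a$. A witness for $3$ costs at most $4$, so it has $c_b\ge3$ and $c_a=1$. These two expansions are incomparable.

Lemma 4.1 transfers both instances to the given matroid. In the second case we use the length $0$ on $Z$ and the length $5$ on the other new elements. Together with Section 3, this gives the following result.

**Theorem 4.3.** *Let $\mathcal F$ be the family of bases of a matroid with at least two bases. Then $R(\mathcal F,h_\beta)=\varphi$ for every $\beta\ge0$. Moreover, for every $\rho<2$ there is an instance on $\mathcal F$ with length-proportional costs which has no $\rho$-competitive plan.*

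### 4.3. Random plans with step functions as cost functions

In online bidding, randomization lowers the optimal ratio from $4$ to $e$ [4]. No such improvement of Theorem 3.3 is possible. We construct an instance with $N$ budgets, of which any plan can serve at most one substantially better than with ratio $\varphi$.

Let $N\ge2$, $L\ge4$ and $\varepsilon=2/L$. A feasible solution consists of one element from each of $N$ pairs $\{a_i,b_i\}$. These solutions are the spanning trees of a path with doubled edges. With $s_i=L^i$ and $w_i=L^{Ni}$, put

$$\widehat c_{a_i}=s_i,\quad\alpha_{a_i}=\varphi w_i,\qquad\widehat c_{b_i}=0,\quad\alpha_{b_i}=w_i.$$

The *thresholds* are the number $0$, the numbers $\theta_{jj}=w_js_j$ for $1\le j\le N$, and the numbers $\theta_{ij}=\varphi w_is_j$ for $1\le i<j\le N$. Costs are additive, and $h(x)$ is the number of thresholds smaller than $x$. Thus every positive effort costs at least $1$.

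The products $w_is_j=L^{Ni+j}$ are distinct powers of $L$. So every threshold smaller than $\theta_{ij}$ is at most $\varphi w_is_j/L<\varepsilon w_is_j$, and

$$h(\varepsilon w_is_j)\ge h(\theta_{ij}).\tag{4}$$

Consider the budgets $B_j=\sum_{i\le j}h(\theta_{ij})$ for $j=1,\dots,N$. Raising $b_1,\dots,b_{j-1}$ and $a_j$ to $\varphi s_j$ takes exactly the efforts $\theta_{1j},\dots,\theta_{jj}$, and the remaining pairs need no expansion to reach this level. Thus $t^*(B_j)\ge\varphi s_j$.

Call an expansion $c$ *good for $j$* if $\operatorname{cost}(c)\le B_j$ and $\operatorname{cap}(c)>(1+\varepsilon)s_j$. Let $c$ be good for $j$. Each pair $i\le j$ contains an element $d_i$ of capacity above $(1+\varepsilon)s_j$. Its effort exceeds $\varepsilon w_is_j$, so by (4) its cost is at least $h(\theta_{ij})$. These costs exhaust $B_j$. Hence no other element is expanded, and the effort on $d_i$ is at most $\theta_{ij}$. This determines the elements $d_i$:

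- The effort on $b_j$ would exceed $w_js_j=\theta_{jj}$, so $d_j=a_j$.
- For $i<j$, the effort on $a_i$ would exceed $\varphi w_i((1+\varepsilon)s_j-s_i)>\theta_{ij}$, so $d_i=b_i$.

The bound on the effort on $a_j$ also gives $\operatorname{cap}(c)\le\varphi s_j$. Since $1+\varepsilon<\varphi$, it follows that $t^*(B_j)=\varphi s_j$.

Now let $j<k$. An expansion which is good for $j$ expands $a_j$ but not $b_j$. One which is good for $k$ expands $b_j$ but not $a_j$. The two are incomparable, so a plan contains good expansions for at most one index.

For a random plan there is therefore an index $j$ for which a good expansion is present with probability at most $1/N$. The expected capacity which the plan attains within the budget $B_j$ is then at most

$$\Big(\frac{1+\varepsilon}{\varphi}+\frac1N\Big)\,t^*(B_j).$$

Taking $L$ and $N$ large proves the following theorem.

**Theorem 4.4.** *For every $\rho<\varphi$ there is a spanning tree instance of class (C1), with an additive step tariff, which has the following property. For every probability distribution on plans, there is a budget $B$ within which the expected capacity attained is less than $t^*(B)/\rho$.*

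## 5. Expansion problems on structures which are not matroids

### 5.1. A minor with three elements

All structures other than matroids contain the same obstruction. This is a folklore form of the augmentation axiom, and we include the short proof.

**Lemma 5.1.** *If $\mathcal F$ is not the family of bases of a matroid, then it has a minor on three elements $u,v,w$ whose feasible solutions are $\{u,v\}$ and $\{w\}$.*

*Proof.* Call a set *spanning* if it contains a feasible solution. Call a pair $(S,S')$ of spanning sets *bad* if $|S|>|S'|$ and no set $S-e$ with $e\in S\setminus S'$ is spanning. Without bad pairs, the complements of the spanning sets would be the independent sets of a matroid, and $\mathcal F$ would consist of the bases of its dual.

So choose a bad pair with the smallest symmetric difference. Since the pair is bad, $S'\not\subseteq S$, and we can pick $w\in S'\setminus S$. By minimality, $(S+w,S')$ is not bad. Hence $S+w-u$ is spanning for some $u\in S\setminus S'$. For the same reason $(S+w-u,S')$ is not bad, so $S+w-u-v$ is spanning for some $v\in S\setminus S'$ with $v\ne u$.

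Put $Z=S-u-v$. Then $Z+w$ and $Z+u+v$ are spanning, while $Z+u=S-v$ and $Z+v=S-u$ are not. □

### 5.2. Additive linear costs

Let $1\le\rho<2$ and $T=2/(2-\rho)$. On the minor of Lemma 5.1, take the tariff $h_0$, all prices equal to $1$, and $\widehat c_u=1$, $\widehat c_v=T$, $\widehat c_w=0$. Then

$$z(t)=\min\{(t-1)^++(t-T)^+,\ t\}.$$

Suppose that a plan is $\rho$-competitive. For large $t$ we have $2t-1-T>\rho t$, so a witness for $t$ satisfies $\min\{c_u,c_v\}<t\le c_w$. Lemma 4.2 and the continuity of $z$ give a number $y\ge1$ with

$$(y-1)+y\le z(\rho y).$$

If $\rho y\le T$, the right side is $\rho y-1$, which contradicts $\rho<2$. If $\rho y>T$, then $z(\rho y)\le\rho y$ gives $y\le1/(2-\rho)=T/2$, and hence $\rho y<T$, again a contradiction. By Lemma 4.1, the ratio of every non-matroid is at least $2$.

For an upper bound on an arbitrary structure, we adapt the scaling argument of Bernstein *et al.* [1]. Efforts satisfy

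$$\alpha_e(\mu t-\widehat c_e)^+\ge\mu\,\alpha_e(t-\widehat c_e)^+\qquad\text{for }\mu\ge1,\tag{5}$$

and therefore $z(\mu t)\ge\mu z(t)$. For $j\in\mathbb Z$, put $t_j=\varphi^{2j}$ and let $G_j\in\mathcal F$ attain $z(t_j)$. For $t_{j-1}<t\le t_j$, take the smallest expansion which gives $G_j$ capacity at least $t$ and every $G_i$ with $i<j$ capacity at least $t_i$. Together with $\widehat c$, these expansions form a plan. By (5) and $t/t_j>\varphi^{-2}$, the cost at level $t$ is at most

$$\sum_{i<j}z(t_i)+\frac t{t_j}z(t_j)\le\Big(\frac1\varphi+\frac t{t_j}\Big)z(t_j)\le\frac{\varphi^2t}{t_j}\,z(t_j)\le z(\varphi^2t).$$

We obtain the following bounds.

**Theorem 5.2.** *If $\mathcal F$ is not the family of bases of a matroid, then $2\le R(\mathcal F,h_0)\le\varphi^2$. Consequently, a structure has $R(\mathcal F,h_0)<2$ if and only if its feasible solutions are the bases of a matroid.*

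The value $2$ occurs. If there are only two feasible solutions, raise each of them as far as an amount $b$ allows, and let $b$ grow. (If one of them is free at every level, use only that one.) For $b=z(t)$ this gives capacity at least $t$ at a cost of at most $2z(t)\le z(2t)$.

### 5.3. General tariffs and general budget constraints

We now return to an arbitrary system $(H,\oplus,\preceq)$. The *doubling constant* of a tariff is

$$D(h)=\inf\{C>1\mid h(x)\oplus h(x)\preceq h(Cx)\text{ for all }x>0\}.$$

For $\oplus=\max$ we have $D(h)=1$. For the additive tariff $x^p$ with $p>0$ we have $D(h)=2^{1/p}$. For $h_\beta$ with $\beta>0$, and for the additive tariff $\log(1+x)$, the constant is infinite.

An upper bound follows from the usual doubling argument. Let $C>1$ satisfy the condition in the definition of $D(h)$. By (5) we have $f_e(t)\oplus f_e(t)\preceq f_e(Ct)$. Composing over a solution which attains $z(Ct)$ gives

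$$z(t)\oplus z(t)\preceq z(Ct).\tag{6}$$

For $j\in\mathbb Z$, let $G_j$ attain $z(C^j)$, and let $c^j$ be the smallest expansion which gives every $G_i$ with $i\le j$ capacity at least $C^i$. Charge each expanded element to the largest $i\le j$ for which it belongs to $G_i$. Only finitely many indices are charged, so for some $m\le j$,

$$\operatorname{cost}(c^j)\preceq z(C^m)\oplus\dots\oplus z(C^j)\preceq z(C^{j+1}).$$

The last inequality follows from (6) by induction on the number of terms. For $\rho=C^2$, the expansion $c^j$ is thus a witness for all $t\in(C^{j-1},C^j]$. Hence $R(\mathcal F,h)\le D(h)^2$ on every structure.

For the converse, let $h$ be strictly increasing and let $\mathcal F$ be a non-matroid on which every instance has a $\rho$-competitive plan. Fix $\sigma>\rho$ and $x>0$. On the minor of Lemma 5.1, put

$$\widehat c_u=\widehat c_w=0,\quad\widehat c_v=1,\qquad\alpha_u=\sigma x,\quad\alpha_w=\sigma^2x,$$

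and choose $\alpha_v$ so large that $\alpha_v(\sigma/\rho-1)>\sigma^3x$. By Lemma 4.1, this instance has a $\rho$-competitive plan. We compare two of its witnesses.

A witness $c'$ for $1/\rho$ costs at most $z(1)\preceq h(\sigma x)$. Raising $w$ to $1/\rho$ would take the effort $\sigma^2x/\rho>\sigma x$. Hence $c'_w<1/\rho$, and so $c'_u\ge1/\rho$.

A witness $c''$ for $\sigma/\rho$ costs at most $z(\sigma)\preceq h(\sigma^3x)$. By the choice of $\alpha_v$ we have $c''_v<\sigma/\rho$, and so $c''_w\ge\sigma/\rho$.

Since $c''_w>c'_w$, comparability gives $c''\ge c'$. Thus $c''$ spends an effort of at least $x$ on each of $u$ and $w$, and

$$h(x)\oplus h(x)\preceq\operatorname{cost}(c'')\preceq h(\sigma^3x).$$

As $x>0$ and $\sigma>\rho$ were arbitrary, $D(h)\le\rho^3$. Combining both bounds with Theorem 3.3, we arrive at the following classification.

**Theorem 5.3.** *Let $h$ be a strictly increasing tariff with values in any system $(H,\oplus,\preceq)$. If $\mathcal F$ is not the family of bases of a matroid, then*

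$$D(h)^{1/3}\le R(\mathcal F,h)\le D(h)^2.$$

*Hence, for an arbitrary structure, $R(\mathcal F,h)$ is finite if and only if $\mathcal F$ is the family of bases of a matroid or $D(h)$ is finite.*

In particular, adding any common set-up charge $\beta>0$ to additive linear costs makes the ratio infinite on every non-matroid, and leaves it unchanged on every matroid. This completes the table in the introduction.

## 6. Conclusion

We have studied bottleneck capacity expansion when the budget is unknown and expansions are irreversible. On matroids, one plan is $\varphi$-competitive for every common tariff and every algebraic budget constraint, and non-crossing costs admit the ratio $2$. Both constants are optimal. Among all structures, exactly the matroids have a ratio below $2$ for additive linear costs, and exactly the matroids keep a finite ratio when a common set-up charge is added.

Two questions about additive linear costs remain open. For non-matroids such as paths and assignments, we have only located the worst-case ratio between $2$ and $\varphi^2$. Moreover, Theorem 4.4 relies on a step tariff, and we do not know whether random plans can beat $\varphi$ on all matroids when the tariff is linear.
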